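\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\tw}{\mathrm{tw}}

\begin{document}

\title{Switching Leader Selection in Bounded-Degree Multi-Agent Networks via Graph Searching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many leaders $N$ identical, fully actuated, exponentially unstable linear agents need in order to track a reference, when the topology switches with topology-dependent dwell time (TDDT) and the leader set may change at each switching. Links have unit weight and leaders use scalar gains. Constants may depend on the in-degree bound, the number of topologies, the growth rate of an agent and the dwell times. First, we show that $\sw$ leaders suffice for all agent dynamics and all dwell times, where $\sw$ is a search number of the topologies that is at most the pathwidth of their union plus one. Second, we prove the converse, which is our main result. If the topologies are balanced, or if the growth rate exceeds the in-degree bound, every policy needs $\Omega(\sw/\log\log N)$ leaders. In the undirected case it also needs a constant fraction of the treewidth. For a single topology, under the same assumptions, the optimum equals the pathwidth plus one up to a factor $O(\log^*N)$, and this factor is attained. Third, we deduce a polynomial-time $O(\log^{5/2}N)$-approximation under these assumptions. Finally, we show that an undirected square grid needs $\Theta(\sqrt N)$ switching leaders but $\Theta(N)$ fixed ones, and that with $k$ leaders and balanced topologies a transient exponential in $N/k$ is unavoidable.
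\end{abstract}

\begin{IEEEkeywords}
Leader selection, multi-agent networks, switching topologies, dwell time, graph searching, pathwidth.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} a leader-follower network, a few agents receive a reference signal and the others learn it from their neighbors. If the agents are exponentially unstable, connectivity alone does not ensure tracking, because the network has to remove errors faster than the agents amplify them. The number and the placement of the leaders then decide whether tracking is possible.

Most work on leader selection seeks one fixed set. The convergence error has been treated by supermodular optimization, including online selection for time-varying networks \cite{Clark14}. The convergence rate of a fixed undirected network is the smallest eigenvalue of the grounded Laplacian. Maximizing it is NP-hard \cite{Zhou}, and a greedy method with an instance-dependent bound is given in \cite{Clark18}. For unstable agents on jointly connected switching networks with prescribed leader links, a sufficient condition for tracking appears in \cite{CLH}.

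Chen, He, Tang and Zhang \cite{Chen} posed the problem of finding the fewest leaders for linear agents under switching topologies with a given TDDT, where every mode may be unstable. Their greedy algorithm enforces a sufficient condition, so its guarantee does not refer to the true minimum. They trace its conservativeness to the neglect of the union of the topologies, and they leave leader sets that switch with the topology as future work. We take up that problem.

Moving the control inputs is known to help. One pinned node can be enough if it is relocated sufficiently fast \cite{Porfiri}, but a prescribed dwell time rules out this averaging argument. Time-varying actuator schedules can improve controllability measures \cite{Nozari}. The closest results that we know concern other processes. A stochastic epidemic can be cured quickly with a dynamic budget governed by the cutwidth of the graph \cite{DOT14}, and \cite{DOT17} proves a converse for bounded-degree graphs of linear cutwidth. In graph searching, the number of searchers needed to catch an invisible intruder of unlimited speed is the pathwidth plus one \cite{KP,Kinnersley}, and it can be far smaller for an intruder of unit speed \cite{BL}.

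In this paper, we show that the minimum number of switching leaders is essentially a search number. It is easy to turn a search strategy into a leader schedule. The challenge is the converse. A stabilizing schedule need not enclose the error. It may let the error leak everywhere, provided that the overall decay beats a growth rate that can be arbitrarily small. A single path that avoids the leaders usually carries far too little error to prevent this. We prove that such a leaky schedule can still be converted into a perfect search with few additional searchers.

The model has full actuation, unit link weights, in-degrees at most $d$ and scalar leader gains. Below, $k^*$ is the minimum number of simultaneous leaders, and constants depend on $d$, the number $m$ of topologies, the growth rate $\alpha$ of an agent and the dwell times. Our contributions are as follows.
\begin{itemize}
\item We define the sweep number $\sw$ of the topologies. If they are balanced and $\alpha>0$, or if they are arbitrary digraphs and $\alpha>d$, we prove
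\[
\Omega(\sw/\log\log N)\le k^*\le \sw\le \pw+1,
\]
where $\pw$ is the directed pathwidth of their union. For undirected topologies we also prove $k^*=\Omega(\tw)$, where $\tw$ is the treewidth of the union. The lower bounds cover policies that know the state and the future switching.
\item For a single topology, under the same assumptions, we prove $k^*=\Omega(\pw/\log^*N)$. We construct trees on which this iterated logarithm is attained.
\item Under the same assumptions, we obtain a polynomial-time algorithm within a factor $O(\log^{5/2}N)$ of the true minimum, and $O(\log^{3/2}N)$ for undirected topologies.
\end{itemize}

Section II contains the preliminaries and Section III states the problem. Section IV gives the sufficient condition, the necessary condition and the algorithm. Section V treats examples and the tightness of the bounds. Section VI concludes.

\section{PRELIMINARIES}

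This section fixes the notation and introduces the search game.

\subsection{Notations}

The vector of ones is $\one$, and $\otimes$ is the Kronecker product. Inequalities between vectors or matrices are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the maximum absolute row sum. The principal submatrix of $L$ on $F$ is $L[F]$. A nonnegative matrix is \emph{substochastic} if its row sums are at most one, and \emph{doubly substochastic} if its column sums are too. The \emph{deficit} of such an $N\times N$ matrix $P$ is $N-\one^TP\one$. The symbol $\log$ has base two, and $\log^*N$ is the number of times that $\log$ must be applied to $N$ to obtain a value at most one.

\subsection{Algebraic Graph Theory}

The agents form the set $\V=\{1,\dots,N\}$, with $N\ge4$. The topologies are simple digraphs $\G_1,\dots,\G_m$ on $\V$ with in-degrees at most $d$, and $\G$ is their union. A link $(j,i)$ means that agent $i$ receives the state of agent $j$, and $\mathcal N_p(i)$ is the set of these $j$ in $\G_p$. The Laplacian is given by $(L_py)_i=\sum_{j\in\mathcal N_p(i)}(y_i-y_j)$. A topology is \emph{balanced} if $\one^TL_p=0$. Undirected topologies are balanced.

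For $U\subseteq X\subseteq\V$, the \emph{boundary} $\partial_XU$ consists of the agents of $X\setminus U$ that receive a link of $\G$ from $U$. We drop the subscript when $X=\V$. The function $U\mapsto|\partial_XU|$ is submodular, since it is the coverage function $|U\cup\partial_XU|$ minus $|U|$.

The \emph{width} of an ordering $v_1,\dots,v_s$ of $X$ is $\max_i|\partial_X\{v_i,\dots,v_s\}|$. The least width of an ordering is $\pw(X)$. It is the directed pathwidth of the subgraph of $\G$ induced by $X$ \cite{YangCao}, and the usual pathwidth if $\G$ is undirected \cite{Kinnersley}. In the undirected case, $\tw(X)$ is the treewidth of this subgraph \cite{Bodlaender}. Both parameters are zero for $X=\varnothing$.

\subsection{Graph Searching}

\begin{definition}
Let $X,R_1,\dots,R_T\subseteq\V$ with $T\ge1$. An \emph{evader} of $R_1,\dots,R_T$ in $X$ is a sequence of directed walks $\pi_1,\dots,\pi_T$, each starting where the previous one ends, such that $\pi_r$ lies in $X\setminus R_r$ and uses links of one topology only. That topology may depend on $r$, and walks of length zero are allowed. A sequence with no evader in $X$ is a \emph{sweep} of $X$. The \emph{sweep number} $\sw(X)$ is the minimum of $\max_r|R_r|$ over all sweeps of $X$.
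\end{definition}

We write $\sw$, $\pw$ and $\tw$ for the values at $X=\V$. The next notion allows us to assemble searches from pieces.

\begin{definition}
A \emph{$w$-chain} of $X$ over a family $\F$ is a sequence $X=V_0,V_1,\dots,V_s=\varnothing$ of subsets of $X$, not necessarily nested, such that for $1\le i\le s$
\[
|\partial_XV_i|\le w,\qquad V_{i-1}\setminus V_i\subseteq Y_i\cup Z_i,
\]
where $Y_i\subseteq X$, $Y_i\in\F$ and $|Z_i|\le w$.
\end{definition}

\begin{lemma}\label{lem:chain}
\emph{(a)} For every integer $b\ge1$, an ordering of $\V$ of width $w$ yields a sweep with $\lceil N/b\rceil$ sets of size at most $w+b$. In particular, $\sw\le\pw+1$.

\emph{(b)} If $X$ has a $w$-chain, then $f(X)\le3w+\max_if(Y_i)$ for $f=\sw$, for $f=\pw$ and, if $\G$ is undirected, for $f=\tw$.

\emph{(c)} If $m=1$, then $\pw\le3\,\sw$.
\end{lemma}

\begin{proof}
See Appendix A. Part (a) is the classical search strategy of \cite{KP}, and part (b) uses the uncrossing argument of Bienstock and Seymour \cite{BS}.
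\end{proof}

\section{PROBLEM DESCRIPTION}

We use the network of \cite{Chen}, with scalar gains and with a leader set that may change.

\subsection{Dynamics}

The TDDT is given by numbers $0<\tau_p^{\min}\le\tau_p^{\max}<\infty$. Put $\underline\tau=\min_p\tau_p^{\min}$ and $\bar\tau=\max_p\tau_p^{\max}$. A switching signal $\sigma$ with switching times $0=t_0<t_1<\cdots$ is \emph{admissible} if $\sigma=p_j$ on $[t_{j-1},t_j)$ and
\[
\tau_{p_j}^{\min}\le t_j-t_{j-1}\le\tau_{p_j}^{\max}.
\]
For $m\ge2$, consecutive topologies differ. For $m=1$, the times $t_j$ only mark when the leaders may be replaced.

The reference satisfies $\dot x^*=Ax^*$ with $A\in\mathbb R^{n\times n}$, and
\[
\dot x_i=Ax_i+\sum_{l\in\mathcal N_{\sigma(t)}(i)}(x_l-x_i)-\kappa_i(t)(x_i-x^*).
\]
The gains $\kappa_i$ are real and locally integrable. On $[t_{j-1},t_j)$ they vanish outside the \emph{leader set} $S_j$. The stacked errors $\epsilon_i=x_i-x^*$ are
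\begin{equation}\label{eq:factor}
\epsilon(t)=(\Psi(t)\otimes e^{At})\,\epsilon(0),
\end{equation}
where $\Psi$ is the transition matrix of
\begin{equation}\label{eq:scalar}
\dot y=-\big(L_{\sigma(t)}+\mathrm{diag}(\kappa_1(t),\dots,\kappa_N(t))\big)y.
\end{equation}
We put $|\epsilon|=\max_i\|\epsilon_i\|$. The \emph{growth rate} $\alpha$ is the largest real part of an eigenvalue of $A$.

\subsection{Minimal Switching Leader Selection for Tracking}

A \emph{policy} assigns leader sets and gains to every admissible signal and every initial error. It \emph{achieves tracking} if $\epsilon(t)\to0$ in all cases. The problem is to find
\begin{equation}\label{eq:problem}
\begin{split}
k^*=\min\{k:\ &\text{some policy with all }|S_j|\le k\\
&\text{achieves tracking}\}.
\end{split}
\end{equation}

\begin{remark}
A policy may use the full state and the future of $\sigma$, and its gains may have any size and sign. This only strengthens the lower bounds. The policies that we construct use one constant gain and a periodic list of leader sets, so the agents need only count the switchings. Scalar gains are no restriction when $n=1$. For $n>1$, the general gain matrices allowed in \cite{Chen} are not covered by our lower bounds.
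\end{remark}

\section{THE LEADER SELECTION METHOD}

We first show that a sweep is enough for tracking. We then show that tracking forces the existence of a sweep that is not much larger, and we deduce the optimality bound of an algorithm.

\subsection{The Sufficient Condition for Tracking}

For a leader set $S$ with followers $F=\V\setminus S$, let $P_p^S(\tau)$ be the $N\times N$ matrix equal to $e^{-\tau L_p[F]}$ on $F\times F$ and zero elsewhere. We call it an \emph{ideal matrix}, since it describes leaders with zero error.

\begin{lemma}\label{lem:ideal}
Let $P=P_p^S(\tau)$. Let $\Psi$ be the transition matrix of \eqref{eq:scalar} over an interval of length $\tau$ with topology $p$ and leader set $S$.

\emph{(a)} $P$ is substochastic, and $\Psi\ge P$ for all gains.

\emph{(b)} If all leaders use a constant gain $\kappa>0$ and $\tau\in[\underline\tau,\bar\tau]$, then $\Psi$ is substochastic and $\|\Psi-P\|_\infty\le c_0/\kappa$, where $c_0=1/\underline\tau+d+d^2\bar\tau$.

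\emph{(c)} If $\G_p$ has a walk of length $\ell$ from $x$ to $y$ avoiding $S$, then $P_{yx}\ge e^{-d\tau}\tau^\ell/\ell!$. If there is no such walk of any length, then $P_{yx}=0$.

\emph{(d)} If $\G_p$ is balanced, then $P$ is doubly substochastic with deficit at most $|S|(1+d\tau)$. The deficit of a product of such matrices is at most the sum of their deficits.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the digraphs, the matrix $A$ and the TDDT be arbitrary. Repeat a sweep $S_1,\dots,S_T$ of $\V$ periodically as the sequence of leader sets, with a constant gain $\kappa\ge2c_0Te^{\|A\|T\bar\tau}$. Then every admissible signal gives
\[
|\epsilon(t)|\le e^{\|A\|T\bar\tau}\,2^{-\lfloor t/(T\bar\tau)\rfloor}\,|\epsilon(0)|.
\]
Consequently, $k^*\le\sw\le\pw+1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ideal}(c), a nonzero entry in the product of the $T$ ideal matrices of one period would produce an evader. Hence this product is zero. Replace its factors one at a time by the true transition matrices. All factors are substochastic, so Lemma \ref{lem:ideal}(b) bounds the $\infty$-norm of the true product by $Tc_0/\kappa$. A period lasts at most $T\bar\tau$. By \eqref{eq:factor}, each period therefore multiplies $|\epsilon|$ by at most $1/2$, and within a period $|\epsilon|$ grows by a factor of at most $e^{\|A\|T\bar\tau}$.
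\end{proof}

\subsection{The Necessary Condition for Tracking}

The converse requires one of the following assumptions.
\begin{itemize}
\item[] (A1) Every topology is balanced and $\alpha>0$.
\item[] (A2) $\alpha>d$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Assume \emph{(A1)} or \emph{(A2)}. There is a constant $C$, depending only on $m$, $d$, $\alpha$ and the numbers $\tau_p^{\min}$, such that:

\emph{(a)} $\sw\le Ck^*\log\log N$.

\emph{(b)} $\pw\le Ck^*\log N$. If the topologies are undirected, then also $\tw\le Ck^*$.

\emph{(c)} If $m=1$, then $\pw\le Ck^*\log^*N$.
\end{theorem}

The proof uses three lemmas. The first splits the network, along small boundaries, into pieces on which the error can be removed quickly. The second splits such a piece into pieces on which it can be removed more quickly still. The third handles the pieces at the end of this recursion.

Fix a policy that achieves tracking with $k=k^*$ leaders. Let $\sigma$ run cyclically through $1,\dots,m$ with dwell times $\tau_p^{\min}$. We call one cycle a \emph{round}, and we put
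\[
\theta=\sum_p\tau_p^{\min},\qquad q=mk,\qquad \beta=\ln\frac{2}{\min\{1,\underline\tau\}}.
\]
Take a left eigenvector of $A$ whose eigenvalue has real part $\alpha$, and a real vector $\xi$ not annihilated by it. Then $e^{-\alpha t}\|e^{At}\xi\|$ is bounded away from zero. Start from $\epsilon(0)=\one\otimes\xi$. Let $R_r$ be the union of the leader sets used in round $r$, so that $|R_r|\le q$. Let $\Phi_r$ be the product of the ideal matrices of that round, and put $u_r=\Phi_r\cdots\Phi_1\one$. By \eqref{eq:factor} and Lemma \ref{lem:ideal}(a),
\begin{equation}\label{eq:decay}
e^{\alpha\theta r}u_r\to0.
\end{equation}
In particular $k\ge1$, since otherwise $u_r=\one$.

A walk of length $\ell$ has \emph{cost} $\phi(\ell)=\ell\log(1+\ell)$, and the cost of an evader is the sum of the costs of its walks. Note that $\phi(1)=1$. If an evader of $R_{a+1},\dots,R_b$ goes from $x$ to $y$ at cost $c$, then
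\begin{equation}\label{eq:entry}
(\Phi_b\cdots\Phi_{a+1})_{yx}\ge e^{-d\theta(b-a)-\beta c}.
\end{equation}
Indeed, in each round it can wait for the topology of its walk, follow the walk and wait again. Lemma \ref{lem:ideal}(c) then gives \eqref{eq:entry}, because $\ell\le\phi(\ell)$ and $\ell!\le2^{\phi(\ell)}$.

\begin{definition}
For $\Lambda>0$, the family $\F(\Lambda)$ consists of all $X\subseteq\V$ with the following property: for some $T\ge1$ there is a sequence of $T$ sets, each of size at most $q$, all of whose evaders in $X$ cost more than $\Lambda T$. Such a sequence is a \emph{witness} for $X$.
\end{definition}

The family $\F(\Lambda)$ contains $\varnothing$, is closed under subsets, and shrinks as $\Lambda$ grows.

\begin{lemma}\label{lem:mass}
Assume \emph{(A1)}, and put
\[
\Delta=k(m+d\theta),\quad \Gamma=2e^{d\theta+\beta},\quad J=\frac{\Delta\ln\Gamma}{\alpha\theta}.
\]
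Then $\V$ has a $(2J+3\Delta)$-chain over $\F(1)$.
\end{lemma}

\begin{proof}
For $z\ge0$, define the truncated mass
\[
M(z)=\sum_x\min\{z(x),1\}.
\]
By Lemma \ref{lem:ideal}(d), $\Phi_r$ is doubly substochastic with deficit at most $\Delta$. If $y=\min\{z,\one\}$ entrywise, then $\Phi_ry\le\min\{\Phi_rz,\one\}$ and $\one^T\Phi_ry\ge\one^Ty-\Delta$. Thus
\begin{equation}\label{eq:mass}
M(\Phi_rz)\ge M(z)-\Delta\qquad\text{for all }z\ge0.
\end{equation}

\emph{Step 1: rescaling.} Put $z_0=\one$. Call round $r$ \emph{wide} if
\[
M(\Gamma\Phi_rz_{r-1})\ge M(z_{r-1})+J,
\]
and then set $z_r=\Gamma\Phi_rz_{r-1}$. Otherwise call it \emph{narrow} and set $z_r=\Phi_rz_{r-1}$. We have $M(z_T)\le N=M(z_0)$. Hence \eqref{eq:mass} shows that at most $\Delta T/J$ of the first $T$ rounds are wide. By \eqref{eq:decay},
\[
z_T\le\Gamma^{\Delta T/J}u_T=e^{\alpha\theta T}u_T\to0.
\]
Let $U_r=\{x:z_r(x)\ge1/2\}$. For all large $r$, the set $U_r$ is empty and round $r$ is narrow.

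\emph{Step 2: narrow rounds have small boundaries.} Let $r$ be narrow and write $z=z_{r-1}$. Put
\[
V_r=U_{r-1}\setminus R_r,\qquad Q=\{x:(\Gamma\Phi_rz)(x)\ge1\}.
\]
Since $\Gamma\ge2$, applying \eqref{eq:mass} to $\Gamma z$ gives
\[
\sum_{x\notin U_{r-1}}z(x)\le M(\Gamma z)-M(z)<J+\Delta.
\]
It follows that
\[
|Q|\le M(\Gamma\Phi_rz)<M(z)+J<|U_{r-1}|+2J+\Delta.
\]
By \eqref{eq:entry} for walks of length zero and one, $Q$ contains the disjoint sets $V_r$ and $\partial V_r\setminus R_r$. As $q\le\Delta$, we obtain
\begin{equation}\label{eq:narrow1}
|\partial V_r|\le q+|Q|-|V_r|\le2J+3\Delta.
\end{equation}
Each agent of $Q\setminus U_r$ contributes more than $1/2$ to $M(\Gamma\Phi_rz)-M(\Phi_rz)$. This difference is less than $J+\Delta$ by \eqref{eq:mass}. Therefore
\begin{equation}\label{eq:narrow2}
|V_r\setminus U_r|\le2J+2\Delta.
\end{equation}

\emph{Step 3: the chain.} List $V_0=U_0=\V$ and then the sets $V_r$ of the narrow rounds, until an empty one appears. For consecutive indices $a<b$ of this list,
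\[
V_a\setminus V_b\subseteq Y\cup(V_a\setminus U_a)\cup R_b,\qquad Y=U_a\setminus U_{b-1}.
\]
In view of \eqref{eq:narrow1} and \eqref{eq:narrow2}, it remains to prove $Y\in\F(1)$. Let $T=b-a-1$. If $T=0$, then $Y$ is empty. Otherwise, the $T$ rounds $a+1,\dots,b-1$ are wide. Suppose that an evader of $R_{a+1},\dots,R_{b-1}$ in $Y$ goes from $x$ to $y$ at cost at most $T$. Then \eqref{eq:entry} gives
\[
z_{b-1}(y)\ge\Gamma^Te^{-(d\theta+\beta)T}z_a(x)\ge1/2,
\]
which contradicts $y\notin U_{b-1}$.
\end{proof}

\begin{lemma}\label{lem:amplify}
Let $X\in\F(\Lambda)$. Let $v\ge1$ be an integer, with $v=1$ unless $m=1$. Let $\Lambda'\ge\phi(v)$ and $J=q\Lambda'/(v\Lambda)$. Then $X$ has a $(J+q)$-chain over $\F(\Lambda')$.
\end{lemma}

\begin{proof}
In this proof and the next, $R_1,\dots,R_T$ denotes a witness for $X$. We choose budgets $0=h_0\le h_1\le\cdots$ recursively. Let $U_0=X$, and let $U_r$ be the set of endpoints of the evaders of $R_1,\dots,R_r$ in $X$ that cost at most $h_r$.

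Given $U_{r-1}$, define
\begin{equation}\label{eq:balls}
B_0=U_{r-1}\setminus R_r,\qquad B_{i+1}=B_i\cup(\partial_XB_i\setminus R_r).
\end{equation}
Let $i_r$ be the least $i\in\{0,\dots,v-1\}$ with $|B_{i+1}\setminus B_i|\le J$, and let $i_r=v$ if there is none. Set
\[
V_r=B_{i_r},\qquad h_r=h_{r-1}+i_r\Lambda'/v.
\]
Every agent of $V_r$ is reached from $B_0$ by a walk in $X\setminus R_r$ of length at most $i_r$. This walk lies in one topology, because $v=1$ or $m=1$. It costs at most $i_r\phi(v)/v\le h_r-h_{r-1}$. Hence
\begin{equation}\label{eq:sandwich}
U_{r-1}\setminus R_r\subseteq V_r\subseteq U_r
\end{equation}
and $|U_r|\ge|U_{r-1}|-q+i_rJ$. Summing and using $|U_T|\le|U_0|$, we get $J\sum_ri_r\le qT$, that is, $h_T\le\Lambda T$. So $U_T=\varnothing$. By \eqref{eq:sandwich}, also $V_T=\varnothing$ and $i_T=0$.

List $V_0=X$ and the sets $V_r$ with $i_r<v$. Each has $|\partial_XV_r|\le J+q$. For consecutive indices $a<b$ of the list, \eqref{eq:sandwich} gives
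\[
V_a\setminus V_b\subseteq Y\cup R_b,\qquad Y=U_a\setminus U_{b-1}.
\]
If $b=a+1$, then $Y$ is empty. Otherwise, $h_{b-1}-h_a=\Lambda'(b-a-1)$. An evader of $R_{a+1},\dots,R_{b-1}$ in $Y$ starts in $U_a$. If it cost at most $h_{b-1}-h_a$, it would end in $U_{b-1}$, which is impossible. Thus $Y\in\F(\Lambda')$.
\end{proof}

\begin{lemma}\label{lem:end}
\emph{(a)} If $X\in\F(\log N)$, then $\sw(X)\le(m+1)q$.

\emph{(b)} If $X\in\F(1)$, then $\pw(X)\le2q\log N$. If $\G$ is undirected, then also $\tw(X)\le30q$.
\end{lemma}

\begin{proof}
(a) Put $U_0=X$. Given $U_{r-1}$, define sets $B_i^p$ as in \eqref{eq:balls}, using only the links of $\G_p$. Let $i(p)$ be the least $i$ with $|B^p_{i+1}\setminus B^p_i|\le q$, and let $i_r=\max_pi(p)<N$. Set
\[
U_r=\bigcup_pB^p_{i(p)},\qquad R_r'=R_r\cup\bigcup_p\big(B^p_{i(p)+1}\setminus B^p_{i(p)}\big).
\]
Then $|U_r|\ge|U_{r-1}|-q+i_rq$, so $\sum_ri_r\le T$. Each agent of $U_T$ is the endpoint of an evader of $R_1,\dots,R_T$ in $X$ of cost at most $\sum_r\phi(i_r)\le T\log N$. Hence $U_T=\varnothing$.

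A walk of $\G_p$ in $X\setminus R_r'$ that starts in $U_{r-1}$ cannot leave $B^p_{i(p)}$. By induction, an evader of $R_1',\dots,R_T'$ would end in $U_T$. This sequence is therefore a sweep, and $|R_r'|\le(m+1)q$.

(b) Let $X\ne\varnothing$. We find a separator by the counting argument of \cite[Prop.~3.1]{BL}. Put $U_0=X$, and let $U_r$ be the set $B_1$ of \eqref{eq:balls}. An evader that uses at most one link per walk costs at most $T$, so $U_T=\varnothing$. Take the first $r$ with $|U_r|<|X|/2$, and set
\[
B=U_{r-1}\setminus R_r,\qquad Z=(U_{r-1}\cup\partial_XB)\setminus B,
\]
and $B'=X\setminus(B\cup Z)$. No link goes from $B$ to $B'$. Both sets have size at most $|X|/2$, because $B\subseteq U_r$ and $B'\subseteq X\setminus U_{r-1}$. Moreover, $Z\subseteq R_r\cup(U_r\setminus B)$ and $|B|\ge|X|/2-q$, so $|Z|\le2q$.

Ordering $Z$ first, then $B'$, then $B$ gives
\[
\pw(X)\le2q+\max\{\pw(B),\pw(B')\}.
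\]
All subsets of $X$ belong to $\F(1)$, so induction gives $\pw(X)\le2q\log|X|$.

Dvo\v r\'ak and Norin \cite{DN} proved that a graph has treewidth at most $15a$ if the vertices of each subgraph $H$ can be partitioned into a set of size at most $a$ and two sets of size at most $2|V(H)|/3$ with no edge between them. In the undirected case, we have just verified this hypothesis with $a=2q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We claim that $\V$ has a $w$-chain over $\F(1)$ with $w\le C_1k$, where $C_1$ depends only on the stated parameters. Under (A1), this is Lemma \ref{lem:mass}. Under (A2), use \eqref{eq:decay} to choose $T$ with all entries of $u_T$ below $e^{-\alpha\theta T}$. Then \eqref{eq:entry} shows that $\V\in\F((\alpha-d)\theta/\beta)$. Lemma \ref{lem:amplify} with $v=\Lambda'=1$ gives the claim.

For each of the three parameters $f$, let $f[\Lambda]$ be its maximum on $\F(\Lambda)$. Lemma \ref{lem:chain}(b) yields
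\begin{equation}\label{eq:start}
f(\V)\le3C_1k+f[1].
\end{equation}
Together with Lemma \ref{lem:end}(b), this proves part (b).

For $\Lambda\ge1$, apply Lemma \ref{lem:amplify} with $v=1$ and $\Lambda'=2\Lambda$. Here $J=2q$, so Lemma \ref{lem:chain}(b) gives
\[
\sw[\Lambda]\le9q+\sw[2\Lambda].
\]
Starting from $\Lambda=1$, we reach $\Lambda\ge\log N$ after $\lceil\log\log N\rceil$ steps. By Lemma \ref{lem:end}(a),
\[
\sw[1]\le9q\lceil\log\log N\rceil+(m+1)q.
\]
With \eqref{eq:start}, this proves part (a).

Finally, let $m=1$. For an integer $\Lambda\ge1$, take $v=2^\Lambda$ and $\Lambda'=2\Lambda v$. Then $\Lambda'\ge\phi(v)$, $\Lambda'\ge2^\Lambda$, and again $J=2q$. Hence
\[
\sw[\Lambda]\le9q+\sw[2^\Lambda].
\]
Now $\log^*N$ steps suffice, and $\sw\le(3C_1+2+9\log^*N)k$. Lemma \ref{lem:chain}(c) gives part (c).
\end{proof}

The sweep number depends neither on $A$ nor on the dwell times. Theorems \ref{thm:upper} and \ref{thm:lower} therefore show that a slight instability already requires almost as many switching leaders as any other.

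\begin{corollary}
Assume \emph{(A1)} or \emph{(A2)} for one matrix $A$ and one TDDT, and let $k^*$ and $C$ belong to these data. On the same topologies, $Ck^*\log\log N$ switching leaders suffice for every agent matrix and every TDDT.
\end{corollary}

\begin{remark}
Some assumption on balance and degree is needed. Let $m=1$ and $0<\alpha<1$, and suppose that one agent sends a link to all others. With it as the only leader, $L_1[F]\one=\one$, so the ideal matrix has $\infty$-norm $e^{-\tau}$. A large gain then gives $k^*=1$, whatever the other links are. This includes unbalanced digraphs of bounded in-degree and linear pathwidth. It also includes the complete graph, which is balanced but has unbounded degree.
\end{remark}

\subsection{The Leader Selection Algorithm}

Theorem \ref{thm:lower} turns known algorithms for graph layout into approximation algorithms for \eqref{eq:problem}. An ordering of width $O((\pw+1)\log^{3/2}N)$ can be computed in polynomial time for every digraph \cite{KKK}. For an undirected graph, a tree decomposition of width $O((\tw+1)\sqrt{\log N})$ can be computed in polynomial time \cite{FHL}. The standard conversion to a path decomposition \cite{Bodlaender} then gives an ordering of width $O((\tw+1)\log^{3/2}N)$.

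\begin{algorithm}[H]
\caption{Selection of a periodic sequence of leader sets}
\begin{algorithmic}[1]
\Require The topologies, the matrix $A$ and the TDDT
\Ensure Leader sets $S_1,\dots,S_N$ and a gain $\kappa$
\State Form the union $\G$
\State Compute an ordering $v_1,\dots,v_N$, by \cite{FHL} if the topologies are undirected and by \cite{KKK} otherwise
\For{$j=1,\dots,N$}
\State $S_j\gets\{v_j\}\cup\partial\{v_j,\dots,v_N\}$
\EndFor
\State $\kappa\gets2c_0Ne^{\|A\|N\bar\tau}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Algorithm 1 computes its leader sets in polynomial time, and their periodic repetition with gain $\kappa$ achieves tracking. Under \emph{(A1)} or \emph{(A2)},
\[
\max_j|S_j|=O(k^*\log^{5/2}N).
\]
For undirected topologies with $\alpha>0$, the bound is $O(k^*\log^{3/2}N)$. The constants depend on the same parameters as in Theorem \ref{thm:lower}.
\end{proposition}

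\begin{proof}
The sets form the sweep of Lemma \ref{lem:chain}(a) with $b=1$, so Theorem \ref{thm:upper} applies. Insert Theorem \ref{thm:lower}(b) and $k^*\ge1$ into the two width bounds.
\end{proof}

\section{EXAMPLES}

We compare switching and fixed leaders, determine the price of the saving, and examine the tightness of Theorem \ref{thm:lower}. All examples are analytical.

\subsection{Cases Statement}

Let the topologies be undirected, and keep $m$, $d$, the TDDT and $\alpha>0$ fixed. Theorems \ref{thm:upper} and \ref{thm:lower} give $\tw/C\le k^*\le\pw+1$, however the links of $\G$ are distributed among the topologies. Table I follows from the standard width estimates for these graphs; see \cite{Bodlaender} and, for expanders, \cite{GM}.

\begin{table}[h]
\centering
\caption{Minimum number of leaders for undirected topologies}
\begin{tabular}{l|c|c}
\hline
Union graph & Switching & Fixed\\
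\hline
Path or cycle & $\Theta(1)$ & $\Theta(N)$\\
Tree & $O(\log N)$ & $\Theta(N)$\\
Planar graph & $O(\sqrt N)$ & $\Theta(N)$\\
Square grid & $\Theta(\sqrt N)$ & $\Theta(N)$\\
Expander & $\Theta(N)$ & $\Theta(N)$\\
\hline
\end{tabular}
\end{table}

The last column follows from a switching version of the usual Rayleigh quotient bound for grounded Laplacians. It also shows that one leader set per topology does not produce the saving.

\begin{proposition}
Let the topologies be undirected and $\alpha>0$. Suppose that a policy achieves tracking with leader sets of size at most $k$ that depend only on the active topology. Then
\[
k\ge\frac{1-e^{-\alpha\theta'}}{3+d\theta'}\,N,\qquad\theta'=\tau_1^{\min}+\tau_2^{\min},
\]
where the index $2$ is read as $1$ if $m=1$.
\end{proposition}

\begin{proof}
Alternate the two topologies with minimal dwell times, and let $P_1,P_2$ be the ideal matrices. As in \eqref{eq:decay}, the spectral radius of $P_2P_1$ is below $e^{-\alpha\theta'}$. Let $H$ be the ideal matrix for half of the first interval, so that $H^2=P_1$. The symmetric matrix $HP_2H$ has the same spectral radius as $P_2P_1$, and its deficit is at most $k(3+d\theta')$. Its Rayleigh quotient at $\one$ gives $1-k(3+d\theta')/N\le e^{-\alpha\theta'}$.
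\end{proof}

\subsection{The Price of Few Leaders}

The gain and the transient in Theorem \ref{thm:upper} are exponential in the length of the sweep. For balanced topologies, an exponential transient is forced on every policy.

\begin{proposition}
Assume \emph{(A1)} and let $k\ge1$. For every policy with at most $k$ leaders, some admissible signal and some nonzero initial error give
\[
\sup_t\frac{|\epsilon(t)|}{|\epsilon(0)|}\ge\frac12\exp\Big(\alpha\theta\Big\lfloor\frac{N}{2k(m+d\theta)}\Big\rfloor\Big).
\]
If $k\ge2\,\pw$, some policy with at most $k$ leaders achieves tracking and keeps this ratio at most $\exp(\|A\|\bar\tau\lceil2N/k\rceil)$.
\end{proposition}

\begin{proof}
Let $r$ be the integer part in the display. Choose a unit vector $\xi$ with $\|e^{A\theta r}\xi\|\ge e^{\alpha\theta r}$. Use the cyclic signal and $\epsilon(0)=\one\otimes\xi$. By Lemma \ref{lem:ideal}(d), $\one^Tu_r\ge N/2$, so some entry of $u_r$ is at least $1/2$. The first claim follows from \eqref{eq:factor} and Lemma \ref{lem:ideal}(a). For the second, apply Theorem \ref{thm:upper} to the sweep of Lemma \ref{lem:chain}(a) with $b=k-\pw\ge k/2$.
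\end{proof}

\subsection{Conservativeness Analysis}

The factors $\log^*N$ and $\log N$ in Theorem \ref{thm:lower} have the best possible order. We use long paths to delay the return of the error, as Bernshteyn and Lee \cite{BL} did for an intruder of unit speed. In a fixed topology the error crosses a path of any length in any positive time, so the lengths must be chosen to make this leakage small enough.

\begin{theorem}\label{thm:tight}
Fix any matrix $A$ and any TDDT. For arbitrarily large $N$, there are undirected networks whose union is a tree of maximum degree three, with $k^*\le2$, of each of the following kinds:

\emph{(a)} $m=1$ and $\pw\ge\frac14\log^*N-O(1)$, where the last constant depends on $\|A\|$ and $\bar\tau$.

\emph{(b)} $m=3$ and $\pw\ge\frac16(\log N-2)$.
\end{theorem}

\begin{proof}
Take integers $\ell_0=1$ and $\ell_j\ge8\ell_{j-1}$ for $1\le j\le h$. Let $\T_0$ be a single agent. To form $\T_j$, take two copies $\T'$ and $\T''$ of $\T_{j-1}$, with roots $a_0$ and $b_0$. Join them to a new root $c$ by paths $a_0,a_1,\dots,a_\ell=c$ and $b_0,b_1,\dots,b_\ell=c$, where $\ell=\ell_j$. The union graph is $\T_h$. It is a subdivision of the complete binary tree of height $h$, so $\pw\ge h/2$ \cite{Bodlaender}.

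The schedule $\Sigma_0$ selects the single agent for one interval. The schedule $\Sigma_j$ has five phases:
\begin{enumerate}
\item $\Sigma_{j-1}$ on $\T'$;
\item $\{a_1\},\{a_2\},\dots,\{a_\ell\}$;
\item $\Sigma_{j-1}$ on $\T''$;
\item $\{a_1,b_1\},\{a_1,b_2\},\dots,\{a_1,b_\ell\}$;
\item $\{c,a_1\},\{c,a_2\},\dots,\{c,a_\ell\}$.
\end{enumerate}
It uses at most two leaders. Its length satisfies $T_0=1$ and $T_j=2T_{j-1}+3\ell_j$. By induction, $|\T_j|\le T_j\le4\ell_j$.

(a) Apply the ideal matrices of $\Sigma_j$, for any copy of $\T_j$ in the construction of $\T_h$, to a vector $y\in[0,1]^N$. We claim that afterwards $y\le\delta_j$ on this copy, where
\[
\delta_0=0,\quad\delta_j=\delta_{j-1}+\eta_j,\quad\eta_j=(36\bar\tau\ell_{j-1}/\ell_j)^{\ell_j}.
\]
We use induction and the following consequence of Lemma \ref{lem:ideal}(a),(c): the maximum of $y$ on a set cannot increase while its whole boundary consists of leaders.

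After phases 1 and 2, we have $y\le\delta_{j-1}$ on $W=\T'\cup\{a_1,\dots,a_\ell\}$. Phase 3 lasts a time $s\le4\bar\tau\ell_{j-1}$. By Lemma \ref{lem:ideal}(a) with zero gains, the product of its ideal matrices is at most
\[
e^{-sL_1}=e^{-3s}\sum_{i\ge0}\frac{(3s)^i}{i!}\,(I-L_1/3)^i.
\]
The matrix $I-L_1/3$ is stochastic, and the agents outside $W$ are at distance more than $\ell$ from $\T'$. Their contribution to any entry on $\T'$ is therefore at most
\[
e^{-3s}\sum_{i\ge\ell}\frac{(3s)^i}{i!}\le\frac{(3s)^\ell}{\ell!}\le\Big(\frac{9s}{\ell}\Big)^\ell\le\eta_j.
\]
Thus $y\le\delta_j$ on $\T'\cup\T''$ after phase 3. Phase 4 preserves this bound and extends it to $b_1,\dots,b_\ell$. Phase 5 extends it to $a_1,\dots,a_\ell$. This proves the claim.

Let $g=\max\{1,36\bar\tau\}$, and fix an integer $\mu\ge8ge^{4\|A\|\bar\tau}$. Choose
\[
\nu_h=1,\qquad\nu_{j-1}=\nu_j\mu^{\nu_j},\qquad\ell_j=\nu_0/\nu_j.
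\]
Then $\ell_j/\ell_{j-1}=\mu^{\nu_j}\ge8$ and $\eta_j\le(g/\mu)^{\nu_0}$. Since $h\le\nu_0$, we get $\delta_h\le(2g/\mu)^{\nu_0}$. The schedule $\Sigma_h$ lasts at most $4\bar\tau\nu_0$, and
\[
e^{4\|A\|\bar\tau\nu_0}\,\delta_h\le4^{-\nu_0}\le1/4.
\]
As in the proof of Theorem \ref{thm:upper}, a sufficiently large constant gain makes each repetition of $\Sigma_h$ multiply $|\epsilon|$ by at most $1/2$. Hence $k^*\le2$.

Finally, $N\le4\nu_0$, and $\nu_{j-1}\le2^{2^{\nu_j}}$ once $\nu_j$ exceeds a constant depending on $\mu$. So $\log^*N\le2h+O(1)$, which proves (a).

(b) Take $\ell_j=8^j$, and partition the edges of $\T_h$ into three matchings, which are the topologies. The error now travels at most one edge per interval. Phase 3 has $T_{j-1}<\ell_j$ intervals, so the claim holds with $\eta_j=0$. The product of the ideal matrices of $\Sigma_h$ is zero, and $k^*\le2$ as before. Since $N\le4\cdot8^h$, part (b) follows.
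\end{proof}

By Lemma \ref{lem:chain}(c), the trees in part (a) also have $\sw=\Omega(\log^*N)$. Thus the factor in Theorem \ref{thm:lower}(a) cannot be replaced by a constant.

\section{Conclusion}

We studied tracking with switching leader sets and scalar gains in bounded-degree networks with a given TDDT. For balanced topologies with any positive growth rate, and for arbitrary digraphs with a growth rate above the in-degree bound, the minimum number of leaders equals the sweep number up to a factor $O(\log\log N)$. For a single topology it is determined by the pathwidth up to the sharp factor $O(\log^*N)$. These bounds yield a polylogarithmic approximation of the true minimum. For $m\ge2$, we do not know whether $\log\log N$ can be lowered to $\log^*N$. General matrix gains, and unbalanced digraphs with $0<\alpha\le d$, are also left open.

\appendices
\section{}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
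(a) Cut the ordering into consecutive blocks of $b$ agents, the last possibly smaller. Let $U_r$ be the union of the blocks from the $r$th onward, and let $R_r$ consist of $\partial U_r$ and the $r$th block. A walk that starts in $U_r$ and avoids $R_r$ stays in $U_{r+1}$. The final set is empty, so there is no evader.

(b) For $f=\sw$, run an optimal sweep of $Y_i$ in stage $i$, adding $\partial_XV_{i-1}\cup\partial_XV_i\cup Z_i$ to each of its sets. An evader that begins this stage in $V_{i-1}$ cannot leave $V_{i-1}$. It cannot remain in $Y_i$ throughout, so it visits $V_i$, which it cannot leave either. By induction it ends the last stage in $V_s=\varnothing$, which is impossible.

For the other two parameters, we first make the chain nested. Among all $w$-chains with the same $Y_i$ and $Z_i$, choose one that minimizes $\sum_i|\partial_XV_i|$ and, subject to this, $\sum_i|V_i|$. Suppose that $V_i\not\subseteq V_{i-1}$, so that $1<i<s$. We may replace $V_i$ by $V_{i-1}\cap V_i$, or $V_{i-1}$ by $V_{i-1}\cup V_i$, without enlarging any set $V_{j-1}\setminus V_j$. By submodularity, at least one of
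\begin{align*}
|\partial_X(V_{i-1}\cap V_i)|&\le|\partial_XV_i|,\\
|\partial_X(V_{i-1}\cup V_i)|&<|\partial_XV_{i-1}|
\end{align*}
holds, and either contradicts the choice. Hence the layers $D_i=V_{i-1}\setminus V_i$ partition $X$.

For $f=\pw$, list $D_1,\dots,D_s$ in this order. Within $D_i$, list $D_i\cap Z_i$ first, and then the other agents as in an optimal ordering of $Y_i$. Consider a final segment that starts in $D_i$. Its boundary lies in $\partial_XV_{i-1}\cup\partial_XV_i\cup Z_i$, apart from at most $\pw(Y_i)$ agents of $Y_i$.

For $f=\tw$, take a tree decomposition of $D_i\setminus Z_i$ of width at most $\tw(Y_i)$, with one empty bag if this set is empty. Add $\partial_XV_{i-1}\cup\partial_XV_i\cup(D_i\cap Z_i)$ to every bag, and join consecutive trees by an edge. Suppose that $x\in D_i$ has a neighbor in a later layer, and let $D_j$ be the last such layer. Then $x$ lies in all bags of the trees $i,\dots,j$ and in no other bag. Every other agent of $D_i$ occurs only in tree $i$. The result is thus a tree decomposition of the required width.

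(c) Given an optimal sweep $R_1,\dots,R_T$, put $V_0=\V$, and let $V_r$ be the set of endpoints of the evaders of $R_1,\dots,R_r$. Then $V_T=\varnothing$ and $V_{r-1}\setminus V_r\subseteq R_r$. Since $m=1$, the last walk can be extended by any link that does not enter $R_r$, so $\partial V_r\subseteq R_r$. Apply (b) with $w=\sw$ and $Y_r=\varnothing$.
\end{proof}

\section{}

\begin{proof}[Proof of Lemma \ref{lem:ideal}]
The matrix $dI-L_p[F]$ is nonnegative with row sums at most $d$, and its off-diagonal entries mark the links between followers. The expansion
\[
e^{-\tau L_p[F]}=e^{-d\tau}\sum_{\ell\ge0}\frac{\tau^\ell}{\ell!}\,(dI-L_p[F])^\ell
\]
shows that $P$ is substochastic and proves (c).

The off-diagonal coefficients in \eqref{eq:scalar} are nonnegative, so $y(0)\ge0$ implies $y(t)\ge0$. The followers then satisfy $\dot y_F=-L_p[F]y_F+\zeta$, where the input $\zeta$ from the leaders is nonnegative. Variation of constants proves (a).

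For (b), take $y(0)=\one$. Nonnegative gains keep $y$ in $[0,1]^N$, so $\Psi$ is substochastic. By (a), $\|\Psi-P\|_\infty$ is the largest entry of $y(\tau)-P\one$. A leader satisfies $\dot y_i\le d-\kappa y_i$, and hence
\[
y_i(t)\le e^{-\kappa t}+d/\kappa.
\]
At time $\tau$ this is at most $(1/\underline\tau+d)/\kappa$. Each entry of $\zeta(t)$ is at most $d(e^{-\kappa t}+d/\kappa)$. Integrating, the difference at a follower is at most $(d+d^2\bar\tau)/\kappa$.

For (d), balance implies that the column sum of $L_p[F]$ at a follower is the number of leaders that receive a link from it. These sums are nonnegative, so $P$ is doubly substochastic. Their total is at most $d|S|$. Therefore $\one^Te^{-tL_p[F]}\one$ starts at $N-|S|$ and decreases at rate at most $d|S|$. Finally, doubly substochastic matrices $P$ and $Q$ satisfy
\begin{align*}
N-\one^TPQ\one&=N-\one^TP\one+\one^TP(\one-Q\one)\\
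&\le(N-\one^TP\one)+(N-\one^TQ\one).\qedhere
\end{align*}
\end{proof}

\end{document}
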